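\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cmax}{c_{\mathrm{max}}}
\newcommand{\zmax}{z_{\mathrm{max}}}

\begin{document}

\title{Square--Root Regret for Adversarial Bandits\\
on a Budget Clock and in Reversible Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a budget--limited bandit with $K$ arms, a pull of arm $i$ costs $c_i\ge1$, and
all pulls are paid from one budget $B$. We let each arm's reward per unit cost be
an arbitrary $[0,1]$--valued function of the budget spent so far, fixed in advance.
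This is the natural model of changing rewards when costs are durations. Treating a
change of arm as a switching cost gives regret of order $B^{2/3}$. We show that, for
every vector of known costs, the minimax expected regret against sequences of $S$
runs is $\sqrt{SB\sum_ic_i}$ up to a factor $O(\ln^2B)$, provided that $S$ is known
and $B\ge6400\,S\sum_ic_i$.

We then identify a general cause. Consider $T$ rounds of a bandit with a hidden
state and unknown, time--varying dynamics, where the state has a bounded effect on
the total reward of any fixed arm. If all arms preserve a common distribution that
gives the initial state mass at least $e^{-H}$, with $H$ known, we obtain policy
regret $\tilde O(\sqrt{KT}\,(H+K)^{1/4})$. This covers all doubly stochastic
dynamics on $e^H$ states. The bound extends to sub--invariant weights, and for that
class it is tight up to logarithms when $\max\{K,8\ln T\}\le H\le(T/K)^{2/3}$.
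\end{abstract}

\section{Introduction}

In the multi--armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms
and sees only the reward of that arm. A central fact about this problem is that its
worst--case difficulty hardly depends on stationarity. Over $T$ pulls, regret
$\tilde O(\sqrt{KT})$ is achievable even if the rewards change arbitrarily
\citep{Auer2002}.

However, pulls often have unequal costs. In the \emph{budget--limited MAB} of
\citet{TT2010}, arm $i$ has a fixed cost $c_i$, and a single budget $B$ pays for both
learning and earning. \citet{TT2012} gave the KUBE algorithms for stationary rewards.
Later work added random costs \citep{Ding2013,Cayci2020} and several resources
\citep{BKS2018}. The KUBE paper closes by asking how to handle rewards that change
over time.

The answer depends on what is meant by time. \citet{Rangi2019} index rewards by the
number of pulls, and analyse sums of reward--to--cost ratios. For total reward, that
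indexing rules out sublinear regret, because the agent cannot know whether to spend or
to save \citep{Immorlica2019}. We instead index rewards by the \emph{budget spent}.
For example, a sensor may choose between measurements of different durations, while
the phenomenon that it observes evolves in real time.

This model has its own obstacle. Suppose that two arms cost $1$ and $\sqrt2$. The
moments at which the agent can act are determined by its earlier choices, and there
is no common grid to which it can return. Its actions therefore move a state on which
later rewards depend. The general remedy is to hold each arm for a long block and
write off the loss at each switch \citep{Arora2012,Emek2020}. This gives regret of
order $B^{2/3}$, and that exponent is optimal when switches really are costly
\citep{Dekel2014}. Square--root bounds are known under other kinds of structure, such
as additively delayed losses \citep{CGM2018}, or an observed state with known,
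uniformly mixing dynamics and stationary probabilities bounded away from zero
\citep{Neu2014}. Neither applies here.

Against this background, we show that fixed pulling costs do not act as switching
costs, and we explain why. A pull \emph{translates} the clock, so it never maps two
states to one. In contrast, an environment that charges for switches must keep
overwriting its record of the last arm. We measure such overwriting by a parameter
$H$, and determine how regret depends on it. In more detail, our contributions are as
follows. All of them concern expected regret in environments that are fixed in advance.
\begin{itemize}
\item For known costs with sum $C$, the algorithm PACE has regret
$O(\sqrt{SBC}\ln^2B)$ against the best sequence with a given number $S$ of runs. For
every cost vector and $B\ge6400\,SC$, every algorithm has worst--case regret
$\Omega(\sqrt{SBC})$. To our knowledge, this is the first square--root bound for
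arbitrary costs in this model.
\item For hidden--state environments in which the state changes the value of a fixed
arm by at most $D$, the algorithm REBAR, given $D\ge1$ and $H$, has policy regret
$\tilde O(\sqrt{DKT}(H+K)^{1/4})$. It needs no mixing and no knowledge of the dynamics.
For doubly stochastic dynamics, $H$ is the \emph{logarithm} of the number of states.
As a corollary, the rate $\sqrt B$ survives, with a worse dependence on $K$, when each
arm has an arbitrary unknown sequence of bounded costs.
\item The fourth root of $H$ is necessary. For $D=1$ and
$\max\{K,8\ln T\}\le H\le(T/K)^{2/3}$, the minimax policy regret is
$\tilde\Theta(\sqrt{KT}H^{1/4})$. At the top of this range, this is the
switching--cost rate $K^{1/3}T^{2/3}$.
\end{itemize}
Section~\ref{sec:model} defines the two models, and Section~\ref{sec:alg} presents
the algorithms. Section~\ref{sec:analysis} proves the upper and lower bounds.
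Section~\ref{sec:limits} shows that two nearby models do not admit square--root
regret, and Section~\ref{sec:concl} lists what remains open.

\section{Model Description}\label{sec:model}

Throughout, $K\ge2$. The notation $O(\cdot)$ and $\Theta(\cdot)$ hides absolute
constants only, and a tilde also hides logarithms.

\subsection{Bandits on a Budget Clock}

Arm $i$ has a known cost $c_i\ge1$. Let $C=\sum_ic_i$ and $\cmax=\max_ic_i$. The
\emph{clock} $u$ is the budget spent so far. Each arm has an unknown measurable
\emph{reward density} $g_i:[0,B]\to[0,1]$, fixed in advance. For an interval $I$, write
$G_i(I)=\int_Ig_i$ and $G(I)=(G_i(I))_i$.

Arm $i$ can be pulled at clock $u$ if $u+c_i\le B$. The pull advances the clock to
$u+c_i$, and returns an independent reward from a distribution on $[0,c_i]$ with mean
$G_i([u,u+c_i])$. The agent observes only this number. It can neither wait nor
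interrupt a pull. Constant densities $g_i=\mu_i/c_i$ give the model of \citet{TT2012}.

A \emph{run} is a maximal stretch of consecutive pulls of one arm. Let $\mathrm{OPT}_S$
be the largest expected reward of a feasible sequence with at most $S$ runs. The regret is
\[
R_S=\mathrm{OPT}_S-\E[\text{total reward}].
\]
For constant densities and $S\ge K$, the benchmark is the unbounded knapsack optimum.

\subsection{Reversible Environments}

There are $T\ge2$ rounds. In round $t$ the environment has a hidden state $s_t$ in a
finite set $\mathcal S_t$. When arm $i$ is pulled in state $s$, the reward
$r_t\in[0,1]$ and the next state are drawn from a kernel $Q_{t,i}(s;dr,s')$. The
kernels are fixed in advance and unknown, and the agent observes only $r_t$. Let
$\mu_t(s,i)$ be the mean reward, and $P_{t,i}(s,s')$ the transition probability.

Let $V_{t,i}(s)$ be the expected reward from pulling arm $i$ in all rounds
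$t,\dots,T$, starting in state $s$. The \emph{policy regret} is
\[
R=\max_i\E\,V_{1,i}(s_1)-\E\sum_{t=1}^Tr_t .
\]
We call the environment a \emph{$(D,H)$--environment} if the following hold.
\begin{description}
\item[(A1)] $|V_{t,i}(s)-V_{t,i}(s')|\le D$ for all $t,i,s,s'$.
\item[(A2)] There are weights $m_t:\mathcal S_t\to(0,\infty)$, $1\le t\le T+1$, each of
total mass at most $e^H$, such that $\Pr(s_1=s)\le m_1(s)$ for all $s$, and
\[
\sum_sm_t(s)P_{t,i}(s,s')\le m_{t+1}(s')\qquad\text{for all }t,i,s'.
\]
\end{description}
Condition (A1) excludes traps. It is a version of the chasability condition of
\citet{Emek2020}, and it allows switching costs. Condition (A2) says that no arm
compresses the state space. This is the sense in which we say \emph{reversible};
detailed balance is not required. If every arm permutes a set $\mathcal S$, or is doubly
stochastic on it, then (A2) holds with $m_t\equiv1$ and $H=\ln|\mathcal S|$. If all arms
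share a positive stationary distribution $m$ and $s_1$ is fixed, it holds with
$H=\ln(1/m(s_1))$.

Note that every environment, restricted to its reachable states, satisfies (A2) with
$H=T\ln K$: let $m_1$ be the law of $s_1$ and $m_{t+1}=\sum_im_tP_{t,i}$. Thus the
smallest valid $H$ measures how irreversible an environment is.

\section{The Algorithms}\label{sec:alg}

We first describe two routines for the budget clock. We then combine them into PACE
(probe--and--commit exponential weights). Finally, we present REBAR (reversible
barrier) for hidden--state environments.

\subsection{Holding and Probing}

A routine works on an interval $I=[u_0,u_1]$ with $|I|\ge C$ and $u_1\le B-C$. It
starts new pulls while the clock is below $u_1$. Consequently, when routines work on
consecutive intervals, each begins less than $\cmax$ after its own $u_0$.

To \emph{hold} arm $i$ on $I$ is to pull only that arm. This earns at least
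$G_i(I)-C$ in expectation.

To \emph{probe} $I$ with a positive probability vector $p$ is to interleave the arms
by a schedule that ignores the rewards. Put arm $i$ in \emph{class} $a=a(i)$ if
$2^a\le c_i<2^{a+1}$. Let $p(a)$ be the total probability of class $a$, and let
$\Gamma$ be the number of non--empty classes. Draw independent variables $\xi_i$ (one
per arm) and $\zeta_a$ (one per class), uniformly from $[0,1/6]$.

A \emph{bundle} of class $a$ consists of $d_a=\lceil C/2^a\rceil$ independent pulls
from that class, with probabilities $q_i\propto e^{\xi_i}p_i/c_i$. Its cost lies in
$[C,4C]$ and has mean $\bar c_a(\xi)=d_a\sum_{i\in a}q_ic_i$. The schedule is a sequence of
independent bundles, whose classes have probabilities
$\bar q_a\propto e^{\zeta_a}p(a)/\bar c_a(0)$. Note that $\bar q$ does not depend on $\xi$.
The long--run shares of the budget are
\[
\pi_i=\frac{q_ic_i}{\sum_{j\in a(i)}q_jc_j},\qquad
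\bar\pi_a=\frac{\bar q_a\bar c_a(\xi)}{\sum_b\bar q_b\bar c_b(\xi)},\qquad
\tilde p_i=\bar\pi_{a(i)}\pi_i .
\]
Here $\pi_i$ is within a factor $e^{1/6}$ of $p_i/p(a(i))$, and $\bar\pi_a$ is within a
factor $e^{1/2}$ of $p(a)$. Hence $p_i/2\le\tilde p_i\le2p_i$.

Having drawn $\xi$ and $\zeta$, the probe tosses a fair coin.
\begin{itemize}
\item On heads, it follows the schedule. It sets
$\hat G_i=\min\{2|I|,\ (\text{reward from arm }i)/\tilde p_i\}$ and returns the vector
$Z_i=2(\hat G_i-p\cdot\hat G)$.
\item On tails, it holds an arm drawn from $2p-\tilde p$, and returns $Z=0$.
\end{itemize}
The error of a probe will be measured by
\[
\beta_i=\Big(\frac{c_i}{p_i}+\frac{C}{p(a(i))}\Big)\ln B,\qquad
\Lambda=\sum_ip_i\beta_i=(1+\Gamma)C\ln B,\qquad
\gamma_i=\kappa(\beta_i+\Lambda),
\]
where $\kappa$ is the absolute constant of Lemma~\ref{lem:probe}.

\subsection{PACE}

PACE (Algorithm~\ref{alg:pace}) is defined for $B\ge SC$; for smaller budgets it acts
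arbitrarily. It uses epochs of length $N=2^JC$, where the integer $J\ge1$ satisfies
$2\sqrt{BC/S}\le N<4\sqrt{BC/S}$.

\begin{algorithm}[t]
\caption{PACE}\label{alg:pace}
\begin{algorithmic}[1]
\STATE $p=$ uniform; $\eta=1/(128NJ)$;
\FOR{each epoch $E=[(k-1)N,kN]\subseteq[0,B-C]$}
\IF{a fair coin shows heads}
\STATE \emph{learn:} probe $E$ with $p$, and let $Z$ be the result;
\ELSE
\STATE \emph{steer:} draw $j$ uniformly from $\{0,\dots,J-1\}$, cut $E$ into $2^j$ equal
parts, and draw one part $I$ uniformly; let $I^-,I^+$ be its halves;
\STATE before and after $I$, hold an arm drawn from $p$;
\STATE probe $I^-$ with $p$, and let $Z'$ be the result;
\STATE on $I^+$, hold arm $i$ with probability $p_i(1+Z'_i/(2|I|))$; set $Z=0$;
\ENDIF
\STATE $y_i=2Z_i+\min\{\gamma_i,5N\}$ for all $i$;
\STATE $p_i\leftarrow(1-\frac1B)\,p_ie^{\eta y_i}/\sum_jp_je^{\eta y_j}+\frac1{KB}$ for all $i$;
\ENDFOR
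\end{algorithmic}
\end{algorithm}

The update is exponential weights with an optimistic bonus \citep{Auer2002} and fixed
share \citep{HW1998}. Freezing $p$ for a whole epoch makes the second--moment term of
this update large. The steering epochs earn a covariance gain that pays for it.
Steering within blocks is used for the same purpose in recent work on switching costs
\citep{CB2026,Gan2026}. Our version makes only one reward--dependent choice inside an
epoch, so that rewards never influence a schedule in progress.

\subsection{REBAR}

For $\theta\in\mathbb R^K$, define the log--barrier potential
\[
\Phi(\theta)=\max_p\Big\{p\cdot\theta+\sum_j\ln p_j\Big\},
\]
where $p$ ranges over probability vectors. Let $p(\theta)=\nabla\Phi(\theta)$ be the
maximiser. For real $z$, let $U_i^z\theta$ be the point obtained by changing only the
coordinate $\theta_i$ so that $\Phi$ changes by exactly $z$. Given $D\ge1$ and $H$, set
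\[
\ell=\ln(K(T+2)),\qquad\bar H=H+2K\ell,\qquad
L=\big\lceil D\sqrt{\bar H}\,\big\rceil,\qquad n=\lceil T/L\rceil .
\]
REBAR is shown in Algorithm~\ref{alg:rebar}. If $n<K\ell$, it acts arbitrarily.

\begin{algorithm}[t]
\caption{REBAR}\label{alg:rebar}
\begin{algorithmic}[1]
\STATE $\eta=\sqrt{K\ell/n}$; draw $\theta_1$ uniformly from $[0,1]^K$;
\FOR{$t=1,\dots,n$}
\STATE draw $a_t$ from $p(\theta_t)$ and pull it $L$ times (or until round $T$);
\STATE let $r_t$ be the total reward of these pulls, divided by $L$;
\STATE $\theta'_t=U_{a_t}^{\eta r_t}\theta_t$;\quad $\theta_{t+1}=(1-1/n)\,\theta'_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

To first order, $U_i^{\eta r}$ adds the usual estimate $\eta r/p_i$ to $\theta_i$, as in
the log--barrier method of \citet{Foster2016}. The point of the exact form is that it
preserves the measure $p_i(\theta)\,d\theta$. The agent is then itself reversible, so
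its reaction to rewards cannot lower the joint entropy of agent and environment. This
follows the intuition of \citet{Landauer1961} on the cost of erasing information. The
slight shrinkage of $\theta$ supplies a negative regret term in $1/p_i$, much as the
increasing learning rates of \citet{Agarwal2017} do.

\section{Performance Analysis}\label{sec:analysis}

We analyse PACE first and REBAR second, and then prove the lower bounds. For vectors
indexed by arms, $\Var_p$ and $\Cov_p$ refer to an index drawn from $p$.

\begin{theorem}[Main result 1]\label{thm:pace}
For all known costs $c_i\ge1$, all $B\ge3$ and $S\ge1$, and all reward densities fixed
in advance, PACE with parameter $S$ satisfies
\[
R_S=O\big(\sqrt{SBC}\,\ln^2B\big).
\]
\end{theorem}

The main step is to show that a probe has only logarithmic bias, however many times it
switches arms.

\begin{lemma}\label{lem:probe}
There is an absolute constant $\kappa\ge1$ such that a probe of $I$ with $p$,
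conditionally on its past, satisfies the following, where $G=G(I)$.
\begin{enumerate}
\item[(a)] Its expected reward is at least $p\cdot G-\kappa\Lambda$.
\item[(b)] $p\cdot Z=0$, $|Z_i|\le4|I|$, and $|\E Z_i-(G_i-p\cdot G)|\le\gamma_i$.
\item[(c)] $\E\sum_ip_iZ_i^2\le4\Var_pG+\kappa\Lambda|I|$.
\end{enumerate}
\end{lemma}

To prove this, we apply one estimate twice: to the pulls within a class, and to the
bundles. Its setting is as follows. There are finitely many \emph{types} $j$, with a
positive probability vector $q^0$. The variables $\xi_j$ are independent and uniform on
$[0,1/6]$, and $q_j\propto q^0_je^{\xi_j}$. Given $\xi$, the types $j_1,\dots,j_M$ of $M$
steps are independent with law $q$.

The successive steps of type $j$ take their lengths from an i.i.d.\ sequence with
values in $[c,4c]$ and mean $\bar\lambda_j$. These sequences are independent of each
other, of $\xi$, and of the types. Step $k$ occupies $[u_k,v_k]$, where $u_k$ is a fixed
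offset $o_k$ plus the total length of the earlier steps. Write
$\pi_j=q_j\bar\lambda_j/\sum_lq_l\bar\lambda_l$ and $\Delta_kF=F(v_k)-F(u_k)$.

\begin{lemma}\label{lem:thin}
Fix a type $i$ and a $1$--Lipschitz function $F:\mathbb R\to\mathbb R$. There is a
$9$--Lipschitz function $\tilde F$ with $|\tilde F-F|\le20c$, determined by
$F,i,q^0,\xi$ and the laws of the lengths, such that
\[
X=\sum_{k=1}^M\Big(\frac{\ind{j_k=i}}{\pi_i}\Delta_kF-\Delta_k\tilde F\Big)
\]
satisfies
\[
\E X^2=O\Big(\frac{c^2M}{q^0_i}\Big),\qquad
|\E[\psi(\xi)X]|=O\Big(\frac{c\ln(M+1)}{q_i^0}\Big)
\]
for every smooth $\psi$ with $|\psi|=O(1)$ and $|\partial\psi/\partial\xi_i|=O(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\lambda_j$ be a length of type $j$, and define
$F_j(u)=\bar\lambda_j^{-1}\E\int_0^{\lambda_j}F(u+v)\,dv$. Each $F_j$ is $1$--Lipschitz
and within $4c$ of $F$. Set
\[
\bar F=\sum_j\pi_jF_j,\qquad h=F-\bar F,\qquad \tilde F=F_i+\frac{q_i}{\pi_i}h .
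\]
Since $|h|\le4c$ and $q_i/\pi_i\in[1/4,4]$, the function $\tilde F$ has the stated
properties. Moreover,
\begin{equation}\label{eq:split}
X=\sum_k\Big(\frac{\ind{j_k=i}}{\pi_i}\Delta_k\bar F-\Delta_kF_i\Big)
+\frac1{\pi_i}\sum_k(\ind{j_k=i}-q_i)\Delta_kh .
\end{equation}

Consider the first sum. Let $\mathcal F$ be an antiderivative of $F$, and let
$\lambda_i,\lambda'_j$ be independent lengths. The quantity
\begin{align*}
A_{ij}(u)&=\bar\lambda_j\,\E[F_j(u+\lambda_i)-F_j(u)]\\
&=\E[\mathcal F(u+\lambda_i+\lambda_j')-\mathcal F(u+\lambda_i)
-\mathcal F(u+\lambda_j')+\mathcal F(u)]
\end{align*}
is symmetric in $i$ and $j$. Given $\xi$ and the earlier steps, the $k$th term therefore
has mean
\[
\sum_j\Big(\frac{q_i\pi_j}{\pi_i\bar\lambda_j}-\frac{q_j}{\bar\lambda_i}\Big)A_{ij}(u_k)=0 .
\]
Its second moment is $O(c^2/q_i)$. So, given $\xi$, the first sum has mean zero and
variance $O(c^2M/q_i)$.

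For the second sum, condition also on the sequences of lengths. Let $n(k)$ be the vector
that counts the types among the first $k$ steps. Then $u_k$ is a function of $n(k-1)$,
and $v_k$ is a function of $n(k)$. We use a forward--backward martingale decomposition,
in the spirit of \citet{LZ1988}:
\begin{align*}
(\ind{j_k=i}-q_i)\Delta_kh={}&-(\ind{j_k=i}-q_i)h(u_k)
+\Big(\ind{j_k=i}-\frac{n_i(k)}k\Big)h(v_k)\\
&+\frac{n_i(k)-kq_i}{k}\,h(v_k).
\end{align*}
The first terms are martingale differences. The second terms are martingale differences
in reversed time, because exchangeability gives
$\Pr(j_k=i\mid n(k),j_{k+1},\dots,j_M)=n_i(k)/k$. Both have variance $O(c^2q_i)$. The third
term has $L^2$ norm $O(c\sqrt{q_i/k})$. The whole sum thus has $L^2$ norm
$O(c\sqrt{q_iM})$. As $\pi_i$ and $q_i$ are $\Theta(q^0_i)$, the bound on $\E X^2$ follows.

Only the third terms contribute to $\E[\psi X]$. Write
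$\partial=\partial/\partial\xi_i$, and regard $W=\psi\,h(v_k)/\pi_i$ as a function of $\xi$
and $n(k)$. We have $\partial\pi_j=\pi_j(\ind{j=i}-\pi_i)$, so
$\partial h=-\pi_i(F_i-\bar F)$. Hence $W$ and $\partial W$ are $O(c/q_i^0)$. Now
$n_i(k)-kq_i$ is the $\xi_i$--derivative of the log--probability of $n(k)$, and so
\[
\E[(n_i(k)-kq_i)W\mid\xi]=\partial\,\E[W\mid\xi]-\E[\partial W\mid\xi].
\]
When we average over $\xi_i\in[0,1/6]$, the first term on the right leaves only its
boundary values. The average is therefore $O(c/q_i^0)$. Summing with the factors $1/k$
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
We first condition on heads. Fix an arm $i$ of class $a$. Let $u_*$ be the clock at the
start of the probe, and let $F(u)=G_i([u_*,u_1]\cap(-\infty,u])$. For the analysis, extend
the schedule to $M=\lceil|I|/C\rceil$ complete bundles. These reach $u_1$, and the added
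pulls do not change $F$. Let $Y_i$ be the sum of the increments of $F$ over the pulls of
arm $i$, divided by $\tilde p_i$.

\emph{Within the class.} Condition on $\zeta$, on the classes of the bundles, and on all
the variables of the other classes. Lemma~\ref{lem:thin} applies to the $M_a$ pulls of
class $a$, with $c=2^a$ and $q_i^0=\Theta(p_i/p(a))$. The offsets account for $u_*$ and
for the budget spent on other classes. Call the resulting function $F^{(1)}$ and the
error $X^{(1)}$. Note that $M_a=O(B)$ and $\E M_a=O(p(a)|I|/c_i)$.

\emph{Between classes.} Now condition on $\xi$ only. This fixes $F^{(1)}$ and the laws of
the bundle costs. Apply Lemma~\ref{lem:thin} to the bundles and to $F^{(1)}/9$, with $\zeta$
in place of $\xi$, $c=C$, and all offsets equal to $u_*$. Type $a$ has base probability
$\Theta(p(a))$. After multiplying by $9$, call the resulting function $F^{(2)}$ and the
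error $X^{(2)}$.

The increments of $F^{(1)}$ telescope within each bundle. Those of $F^{(2)}$ telescope
over all bundles, and $|F^{(2)}-F|=O(C)$. Thus, on every path,
\begin{equation}\label{eq:Y}
Y_i=G_i+\frac{X^{(1)}}{\bar\pi_a}+X^{(2)}+O(C).
\end{equation}
We have $\partial\ln\bar\pi_a/\partial\xi_i=(1-\bar\pi_a)(\pi_i-q_i)\in[-1,1]$. So the weight
$\psi=p(a)/\bar\pi_a$ is allowed for $X^{(1)}$, and Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:moments}
|\E Y_i-G_i|=O(\beta_i),\qquad \E(Y_i-G_i)^2=O(\beta_i|I|).
\end{equation}
Next, multiply Equation~\ref{eq:Y} by $\tilde p_i=\bar\pi_a\pi_i$. Use
$\psi=\pi_ip(a)/p_i$ for $X^{(1)}$, and $\psi=\bar\pi_a/p(a)$ for $X^{(2)}$. This yields
$\E[\tilde p_iY_i]=\E[\tilde p_i]G_i+O(p_i\beta_i)$. The expected reward on heads is
therefore at least $\E[\tilde p]\cdot G-O(\Lambda)$. On tails it is at least
$(2p-\E[\tilde p])\cdot G-C$. Averaging proves (a).

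We claim that $\hat G_i$ also satisfies Equation~\ref{eq:moments}. If $|I|\le\beta_i$, this
follows from $|\hat G_i-G_i|\le2|I|$. Otherwise, let $\hat Y_i$ be the estimate before
truncation. It differs from $Y_i$ by two terms. One is the reward noise, which has mean zero
and variance $O(c_i|I|/p_i)$, since arm $i$ is pulled $O(p_i|I|/c_i)$ times in expectation.
The other comes from the part of the last pull beyond $u_1$, and is at most
$2c_i/p_i\le2\beta_i\le2\sqrt{\beta_i|I|}$. So $\hat Y_i$ satisfies
Equation~\ref{eq:moments}. Finally, $G_i\le|I|$ implies
\[
|\hat G_i-G_i|\le|\hat Y_i-G_i|,\qquad
0\le\hat Y_i-\hat G_i\le(\hat Y_i-G_i)^2/|I|,
\]
which proves the claim.

Part (b) now follows from the definition of $Z$. For (c),
\[
\E\sum_ip_iZ_i^2=2\,\E[\Var_p\hat G\mid\text{heads}]
\le4\Var_pG+4\sum_ip_i\E[(\hat G_i-G_i)^2\mid\text{heads}],
\]
and the last sum is $O(\Lambda|I|)$.
\end{proof}

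\begin{proof}[Proof of Theorem~\ref{thm:pace}]
If $B<SC$, then $R_S\le B\le\sqrt{SBC}$. Otherwise $K\le C\le B$, so $J=O(\ln B)$ and
$\Lambda=O(C\ln^2B)$. Fix an epoch $E$, condition on its past, and write $G=G(E)$.

\emph{Reward.} By Lemma~\ref{lem:probe}(b), the probabilities used on $I^+$ form a
distribution. Compared with $p$, they raise the mean of $G_i(I^+)$ by
\[
\frac{\sum_ip_i\E[Z'_i]G_i(I^+)}{2|I|}\ge\frac{\Cov_p(G(I^-),G(I^+))}{2|I|}-O(\Lambda).
\]
The part $I$ is chosen with probability $|I|/(NJ)$. Expanding the variance along the dyadic
tree, down to its $N/C$ leaves of length $C$, gives
\[
\Var_pG\le NC+2\sum_I\Cov_p(G(I^-),G(I^+)).
\]
An epoch uses at most four routines, and it steers with probability $1/2$. Together with
Lemma~\ref{lem:probe}(a), this shows that
\begin{equation}\label{eq:gain}
\E[\text{reward in }E]\ge p\cdot G+\frac{\Var_pG}{8NJ}-O(\Lambda).
\end{equation}

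\emph{Weights.} The bias in Lemma~\ref{lem:probe}(b) is also trivially at most $5N$. Hence
\[
\E y_i\ge G_i-p\cdot G,\qquad p\cdot y=O(\Lambda),\qquad
\E\sum_ip_iy_i^2\le16\Var_pG+O(\Lambda N).
\]
Also $\eta|y_i|\le13\eta N\le1$. Let $p^+$ be the updated vector. Since $e^x\le1+x+x^2$ for
$|x|\le1$, and $16\eta=1/(8NJ)$, we obtain
\[
\frac1\eta\,\E\ln\frac{p_i^+}{p_i}\ge G_i-p\cdot G-\frac{\Var_pG}{8NJ}-O(\Lambda)-\frac2{\eta B}.
\]
The variance terms here and in Equation~\ref{eq:gain} cancel. For every arm $i$, therefore,
\begin{equation}\label{eq:epoch}
G_i-\E[\text{reward in }E]\le\frac1\eta\,\E\ln\frac{p_i^+}{p_i}+O(\Lambda)+\frac2{\eta B}.
\end{equation}

Take an optimal sequence, and extend its last run to $B$. Sum Equation~\ref{eq:epoch} over
the epochs that lie inside one of its runs. Since $p_i\ge1/(KB)$, the logarithms telescope
to at most $\ln(KB)$ per run. The rest of $[0,B]$ has length $O(SN)$. Thus
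\[
R_S=O\big(SNJ\ln B+\Lambda B/N\big)=O\big((SN+CB/N)\ln^2B\big),
\]
and the choice of $N$ gives the result.
\end{proof}

The proof above uses the fact that the clock depends only on the numbers of pulls. We now
show that, for the exponent $1/2$, reversibility with a small $H$ is enough.

\begin{theorem}[Main result 2]\label{thm:rebar}
In every $(D,H)$--environment with $D\ge1$, REBAR with parameters $D,H,T$ has policy regret
\[
R\le16\sqrt{DKT\ell}\;(H+2K\ell)^{1/4},\qquad \ell=\ln(K(T+2)).
\]
\end{theorem}

If $n<K\ell$, then $R\le T\le\sqrt{K\ell LT}$, and the bound holds because
$L\le2D\sqrt{\bar H}$. So assume $n\ge K\ell$, which gives $n\ge2$ and $\eta\le1$. Until the
end of the proof, we treat each block as a single round with reward $r_t\in[0,1]$. The
resulting $n$--round environment satisfies (A1) with $D'=D/L\le\bar H^{-1/2}$, and (A2)
with the same $H$. The symbols $s_t,Q,P,\mu,V,m$ now refer to it.

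We first record some properties of the potential. Write $x_j(\theta)=1/p_j(\theta)$. Then
$x_j=\lambda-\theta_j$, where $\lambda>\max_j\theta_j$ solves
$\sum_j(\lambda-\theta_j)^{-1}=1$. Consequently,
\[
\Phi=\lambda-K-\sum_j\ln x_j,\qquad
\frac{\partial\lambda}{\partial\theta_i}=\frac{p_i^2}{\sum_jp_j^2}\in(0,1).
\]
On a line parallel to the $i$th axis, $\Phi$ increases from $-\infty$ to $\infty$, and
$d\Phi=p_i\,d\theta_i$. The map $U_i^z$ is a translation in the coordinate $\Phi$. It is
therefore a bijection that preserves $p_i(\theta)\,d\theta$.

Along the curve $z\mapsto U_i^z\theta$, we have $d\theta_i/dz=x_i$ and $-x_i\le dx_i/dz\le0$,
while the other $x_j$ increase. So, for $z\ge0$ and $\theta'=U_i^z\theta$,
\begin{equation}\label{eq:flow}
x_i(\theta')\le x_i(\theta),\qquad
x_j(\theta')\ge e^{-z}x_j(\theta)\ \text{ for all }j,\qquad
\theta'_i-\theta_i\ge x_i(\theta)\Big(z-\frac{z^2}2\Big).
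\end{equation}
All iterates are non--negative and satisfy $\Phi\le\Phi(0)+1+n$. For $\theta\ge0$ we have
$\Phi(\theta)\ge\Phi(0)+\max_j\theta_j/K$. Hence the iterates lie in $[0,K(n+1)]^K$. Since
$\min_jx_j\le K$, they also satisfy $x_j\le e^\ell$ for all $j$.

The first lemma says that, on average, the new state reveals almost nothing about which arm
produced it. Let $b_t$ be the conditional law of $a_t$ given $(s_{t+1},\theta'_t)$, and let
$\mathcal I_t=\E\,\mathrm{KL}(b_t\,\|\,p(\theta'_t))$.

\begin{lemma}\label{lem:entropy}
$\sum_{t=1}^n\mathcal I_t\le\bar H$.
\end{lemma}

\begin{lemma}\label{lem:potential}
Fix an arm $i$, and let $X=\sum_t\E\,x_i(\theta'_t)$. Then
\[
\sum_{t=1}^n\E[\mu_t(s_t,i)-r_t]\le\frac{5K\ell}\eta+\frac{\eta n}2-\frac X{\eta n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $f_t$ be the density of $(s_t,\theta_t)$ with respect to $m_t\otimes d\theta$. The
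formulas below show inductively that it exists, is bounded, and has bounded support. Put
$\varphi(y)=y\ln y$ and $\mathcal E_t=\int\varphi(f_t)\,dm_t\,d\theta$. Since $f_1\le1$, we
have $\mathcal E_1\le0$.

Because $U_j^z$ preserves $p_j\,d\theta$, the joint density of the event $a_t=j$ and the pair
$(s_{t+1},\theta_t')$ is $p_j(\theta')f^j(s',\theta')$, where
\[
f^j(s',\theta')=\sum_s\frac{m_t(s)}{m_{t+1}(s')}\int Q_{t,j}(s;dr,s')\,
f_t\big(s,U_j^{-\eta r}\theta'\big).
\]
By (A2), the coefficients on the right have total mass at most $1$. As $\varphi$ is convex
and $\varphi(0)=0$, Jensen's inequality bounds $\varphi(f^j)$ by the same expression with
$\varphi(f_t)$ in place of $f_t$. Multiply by $p_j$, integrate, and use the invariance of
$p_j\,d\theta$ again. Summing over $j$ gives
\begin{equation}\label{eq:jensen}
\sum_j\int p_j\,\varphi(f^j)\,dm_{t+1}\,d\theta'\le\mathcal E_t .
\end{equation}
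The density of $(s_{t+1},\theta'_t)$ is $f'=\sum_jp_jf^j$, and $b_t(j)=p_jf^j/f'$. The left
side of Equation~\ref{eq:jensen} therefore equals $\int\varphi(f')+\mathcal I_t$. Shrinking
$\theta$ gives $\mathcal E_{t+1}=\int\varphi(f')-K\ln(1-1/n)$. Hence
\[
\mathcal E_{t+1}\le\mathcal E_t-\mathcal I_t+2K/n .
\]
Finally, $f_{n+1}$ is supported on a set of measure at most $e^{H+K\ell}$, so
$\mathcal E_{n+1}\ge-H-K\ell$. Summing over $t$, and using $\ell\ge2$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\Psi(\theta)=\Phi(\theta)-\Phi(0)-\theta_i$. This function is convex, with $\Psi(0)=0$ and
$\Psi(\theta_1)\le1$. At every iterate,
\[
\Psi=x_i-K-\sum_j\ln x_j+K\ln K\ge x_i-2K\ell .
\]
The update raises $\Phi$ by exactly $\eta r_t$. By Equation~\ref{eq:flow}, it raises
$\theta_i$ by at least $\eta\,\E\mu_t(s_t,i)-\eta^2/2$ in expectation. Thus
\[
\E[\Psi(\theta'_t)-\Psi(\theta_t)]\le\eta\,\E[r_t-\mu_t(s_t,i)]+\eta^2/2 .
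\]
By convexity,
$\Psi(\theta_{t+1})\le(1-1/n)\Psi(\theta'_t)\le\Psi(\theta'_t)-(x_i(\theta'_t)-2K\ell)/n$.
Add these inequalities over $t$, and use $\Psi(\theta_{n+1})\ge-2K\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rebar}]
Fix an arm $i$. We have $V_{t,i}=\mu_t(\cdot,i)+P_{t,i}V_{t+1,i}$ and $V_{n+1,i}=0$.
Telescoping along the agent's own trajectory gives
\[
\E V_{1,i}(s_1)=\sum_t\E\mu_t(s_t,i)+\sum_te_t,\qquad
e_t=\E[(P_{t,i}V_{t+1,i})(s_t)-V_{t+1,i}(s_{t+1})].
\]
Fix $t$. In $e_t$ we may replace $V_{t+1,i}$ by $h=V_{t+1,i}-\min V_{t+1,i}$, which takes
values in $[0,D']$. Write $x=x_i(\theta_t)$, $x'=x_i(\theta'_t)$, $p'=1/x'$ and $b=b_t(i)$.
Equation~\ref{eq:flow} gives $x-x'\le\eta x$, and so
\[
\E(P_{t,i}h)(s_t)=\E[\ind{a_t=i}\,x\,h(s_{t+1})]\le\E[b\,x'h(s_{t+1})]+\eta D'.
\]
Therefore $e_t\le\eta D'+D'\,\E[(b-p')_+x']$.

We now use the standard inequality $(b-p')_+^2\le2b\,\mathrm{KL}(b_t\|p(\theta_t'))$. With the
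Cauchy--Schwarz inequality, it gives
$\E[(b-p')_+x']\le\sqrt{2\mathcal I_t\,\E[b\,x'^2]}$. By Equation~\ref{eq:flow} again,
\[
\E[b\,x'^2]=\E[\ind{a_t=i}\,x'^2]\le\E[\ind{a_t=i}\,x^2]=\E x\le3\,\E x'.
\]
Summing over $t$ and applying Lemma~\ref{lem:entropy}, we get
\[
\sum_te_t\le\eta nD'+D'\sqrt{6\bar HX}\le\eta nD'+\tfrac32\,\eta nD'^2\bar H+\frac X{\eta n}.
\]
The last term is cancelled by Lemma~\ref{lem:potential}. Since $D'\le1$ and
$D'^2\bar H\le1$, the regret over the blocks is at most
$5K\ell/\eta+3\eta n=8\sqrt{K\ell n}$. Multiply by $L$, and use $nL\le2T$ and
$L\le2D\sqrt{\bar H}$.
\end{proof}

Returning to the budget clock, we can now allow costs that are unknown and vary from pull to
pull.

\begin{corollary}\label{cor:costs}
Suppose that the $k$th pull of arm $i$ costs $c_i(k)\in[1,\cmax]$. The costs are arbitrary,
fixed in advance, and seen only when paid; $\cmax$ and $B\ge3$ are known. As before, a reward
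lies between $0$ and the cost, and its mean is the integral of $g_i$ over the pull. Then there
is an algorithm whose expected reward is at least
\[
\max_iG_i([0,B])-O\big(K^{5/4}\sqrt{\cmax B}\,\ln^{3/4}B\big).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:costs}]
Let $\tau=K\cmax$ and $T=\lfloor B/\tau\rfloor-1$. The claim is trivial if $T<2$. In each of $T$
rounds, REBAR chooses an arm. We give that arm credit $\tau$, and pull it until its total
spending reaches its total credit. The round's reward is divided by $2\tau$.

The state is the vector that counts how often each arm has been chosen. It determines the
pulls made so far and the clock. After $t$ rounds the clock lies in $[t\tau,(t+1)\tau)$, so the
budget is respected and (A1) holds with $D=1$. Each arm acts injectively on count vectors, so
(A2) holds with $m_t\equiv1$ and $H=K\ln(T+1)$. Theorem~\ref{thm:rebar} bounds the shortfall by
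$2\tau\cdot O(\sqrt T(K\ell)^{3/4})+2\tau$, where $\ell=O(\ln B)$.
\end{proof}

By conditioning on the costs, the corollary also covers bounded i.i.d.\ costs with unknown
distributions. We now show that Theorems~\ref{thm:pace} and~\ref{thm:rebar} are tight up to
logarithms, the latter when $D=1$ and $H\ge K$ lies in the range below.

\begin{theorem}[Main result 3]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Fix any costs, and let $B\ge6400\,SC$. Every algorithm has $R_S\ge\sqrt{SBC}/80$ on
some instance whose densities are constant on each of $S$ intervals.
\item[(b)] Let $8\ln T\le H\le(T/K)^{2/3}$ and $w=\lfloor\log_2T\rfloor+1$. Every algorithm has
policy regret at least $\sqrt{KT}\,H^{1/4}/(2048\,w^{3/2})$ in some $(1,H)$--environment.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We adapt the change of measure of \citet{Auer2002}. Cut $[0,B]$ into $S$ segments of length
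$B'=B/S$, and let $\varepsilon=\frac1{10}\sqrt{C/B'}$. Independently in each segment, choose
arm $\chi$ with probability $c_\chi/C$, and choose a uniform sign. Arm $\chi$ has density
$\frac12\pm\varepsilon$, and the others have density $\frac12$. A pull of arm $i$ pays $0$ or $c_i$.

Fix one segment and the choices in all the others. In the \emph{null} instance, all densities
in this segment are $\frac12$. Each pull of $\chi$ that meets the segment contributes at most
$6\varepsilon^2$ to the relative entropy between the null and the true instance. The pulls that
meet the segment cost at most $2B'$ in total. Averaged over $\chi$, the relative entropy is
therefore at most $12\varepsilon^2B'/C$. By Pinsker's inequality, the average total variation
distance is at most $1/4$.

Let $v$ be the budget spent on $\chi$ inside the segment. The shortfall from $\int\max_ig_i$
is at least $\varepsilon(B'-v)$ for the positive sign, and at least $\varepsilon v$ for the
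negative sign. Both lie in $[0,\varepsilon B']$, and under the null they average to
$\varepsilon B'/2$. The true average is thus at least $\varepsilon B'/4$. Over all segments, this
sums to $\sqrt{SBC}/40$. A feasible sequence with at most $S$ runs comes within
$S\cmax\le\sqrt{SBC}/80$ of $\int_0^B\max_ig_i$, which proves the claim.
\end{proof}

For part (b), we hide the advantage of the best arm until it has been pulled about $\sqrt H$
times in a row. A counter of consecutive pulls would have to be reset at every switch, which
(A2) cannot afford. We use a single, slightly biased bit instead. Creating a bias $\varepsilon$
uses only $O(\varepsilon^2)$ of $H$ on average.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The hypotheses imply $T>700$. Set
\[
L=\sqrt H,\qquad \Delta=\frac{\sqrt{KL/T}}{128\,w^{3/2}},\qquad \varepsilon=4L\Delta,\qquad
n_0=\frac{16T}{KL},
\]
and $\zmax=\lceil\varepsilon n_0/2+4\sqrt{n_0}\rceil$. Since $L^3\le T/K$, we have
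$\varepsilon\le1/(32w^{3/2})$, $L\le T/16$ and $\zmax\le T$.

\emph{Baseline rewards.} We use the multi--scale random walk of \citet{Dekel2014}. Let $\rho(t)$
be $t$ with its lowest binary one removed. Let $W_0=0$, and let the differences
$W_t-W_{\rho(t)}$ be independent centred Gaussians with standard deviation $\sigma=1/(8w)$. By
Lemma~2 of that paper, each $W_t$ is a sum of at most $w$ such differences, and each round lies
in at most $w$ of the intervals $(\rho(t),t]$. In particular,
$\Pr(\max_t|W_t|>\frac14)\le Te^{-2w}\le\frac1{16}$. Let $y_t$ be $\frac12+W_t$, truncated to
$[\frac14,\frac34]$. Draw a special arm $\chi$ uniformly. Both $W$ and $\chi$ are fixed before play.

\emph{The environment.} The states are an absorbing state $\dagger$ and the pairs
$(z,b)\in\mathbb Z\times\{0,1\}$ with $-\zmax<z+b\le\zmax$. Initially $z=0$ and $b$ is uniform.
All rewards are Bernoulli.
\begin{itemize}
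\item An arm other than $\chi$ has mean $y_t$. In state $(z,b)$, it redraws $b$ uniformly if
$|z|<\zmax$, and otherwise moves to $\dagger$.
\item In state $(z,b)$, arm $\chi$ \emph{fires} with probability $1/L$. If it does not fire, its
mean is $y_t$ and the state is unchanged. If it fires, its mean is $y_t+(2b-1)/4$, and the state
becomes $(z+b-b',b')$, where $b'$ is a fresh bit with mean $(1+\varepsilon)/2$.
\item In state $\dagger$, arm $\chi$ has mean $y_t+\Delta$.
\end{itemize}

For $i\ne\chi$, the value $V_{t,i}$ is constant. For arm $\chi$, only the first firing depends on
the current bit, so
\begin{equation}\label{eq:value}
V_{t,\chi}(z,b)=\sum_{t'\ge t}(y_{t'}+\Delta)+\frac{2b-1-\varepsilon}4\Pr(\text{a firing occurs}),
\end{equation}
and $V_{t,\chi}(\dagger)$ is the sum alone. Thus (A1) holds with $D=1$.

For (A2), let $\omega=(1+\varepsilon)/(1-\varepsilon)$ and $m_t(z,b)=\omega^{-z}$. A uniform redraw
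of $b$ preserves these weights. So does a firing, which resamples the state in proportion to the
weights, given $z+b$. Their total $\bar m$ is at most $4\zmax\omega^{\zmax}$, and
$m_t(\dagger)=t\bar m$ covers the inflow to $\dagger$. Since $\ln\omega\le3\varepsilon$ and
$\varepsilon\sqrt{n_0}=L/(8w^{3/2})$, we have $\zmax\ln\omega\le H/2$. Also
$\ln(4\zmax(T+2))\le4\ln T\le H/2$. Hence (A2) holds.

\emph{Regret.} A bit affects nothing that the agent sees until it is replaced. Its conditional
mean is therefore at most $(1+\varepsilon)/2$, and the expected reward in round $t$ is at most
$y_t+\Delta\Pr(a_t=\chi)$, where $a_t$ is the arm pulled. Let $N_\chi$ be the number of pulls of
$\chi$. By Equation~\ref{eq:value},
\[
R\ge\Delta\,\E[T-N_\chi]-\Delta L .
\]
It suffices to show that $\Pr(N_\chi\le T/2)\ge1/4$, on average over $W$ and $\chi$. Some choice of
them then has $R\ge\Delta T/16$, which is the stated bound.

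\emph{An ideal game.} Suppose that every arm fires with probability $1/L$ in each round of a run,
until it has fired once. Call the later rounds of that run \emph{primed}. Let $J_t$ indicate that
round $t$ is primed and $a_t=\chi$, with $J_0=0$. In the ideal game, the reward has mean
$\frac12+W_t+\Delta J_t$, truncated to $[0,1]$. Let $M_i$ be the number of runs of arm $i$ that
fire, and let $\mathcal G_i=\{N_i\le T/2,\ M_i\le n_0\}$.

In the null game, where $\Delta=0$, we have $\sum_i\E_0M_i\le T/L$. Moreover, at most one arm is
pulled more than $T/2$ times. By Markov's inequality, $\mathcal G_\chi$ has average null
probability at least $7/16$.

Now suppose that the firings and the values $Y_t=W_t+\Delta J_t$ are recorded too. Given the past
and $a_t$, the difference $Y_t-Y_{\rho(t)}$ is Gaussian with mean $\Delta(J_t-J_{\rho(t)})$ and
variance $\sigma^2$. The sequence $J$ changes at most $2M_\chi$ times, and each change affects at
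most $w$ of these means. By the chain rule, the relative entropy between the null and the ideal
game is at most $w\Delta^2\E_0M_\chi/\sigma^2$. The average total variation distance is therefore at
most $(\Delta/\sigma)\sqrt{wT/(2KL)}\le1/16$. So $\mathcal G_\chi$ has probability at least $6/16$
in the ideal game.

\emph{Back to the environment.} First remove the limit on $z$, so that $\dagger$ is never entered.
In a run of $\chi$, the bit is uniform up to the first firing and has mean $(1+\varepsilon)/2$
afterwards. Each bit is used at most once. Thus, if $\max_t|W_t|\le\frac14$, the actions, rewards and
first firings of $\chi$ have the same law as in the ideal game. Hence $\mathcal G_\chi$ has
probability at least $5/16$.

Let $z_k$ be the value of $z$ when the $k$th run of $\chi$ that fires comes to an end. Over this run,
$z$ changes by the initial bit minus the final bit. Whether the run fires does not depend on the
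initial bit, and whether a bit is the final one does not depend on its value. So
$z_k+\varepsilon k/2$, stopped at $M_\chi$, is a martingale whose increments have variance at most $1$.
By Doob's inequality, with probability at least $15/16$ we have $|z_k|<\zmax$ for all
$k\le\min\{M_\chi,n_0\}$. If this event and $\mathcal G_\chi$ both hold, the limit on $z$ has no effect.
Therefore $\Pr(N_\chi\le T/2)\ge1/4$ in the actual environment.
\end{proof}

\section{Limits of the Model}\label{sec:limits}

We now show that two features of the budget clock model cannot be dropped.
Corollary~\ref{cor:costs} lets a cost depend on the arm's own pull count. If it depends on the
clock instead, different clock values can merge, and switching costs return.

\begin{proposition}
There are two arms whose costs lie in $\{1,2,3\}$ and are known functions of the clock, for which
every algorithm has worst--case regret $R_1=\Omega(B^{2/3}/\ln B)$ when $B=3T$ and $T$ is a large
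integer.
\end{proposition}

\begin{proof}
A pull of arm $1$ lasts until the next multiple of $3$. A pull of arm $2$ lasts until the next point
of $3\mathbb Z+1$, or until $B$. Take any losses $l_k(i)\in[0,1]$, $0\le k<T$. On the three unit
intervals of $[3k,3k+3)$, let $(g_1,g_2)$ be $(1,0)$, then $(0,1)$, and then
$\frac12(1-l_k(1),1-l_k(2))$.

Let $a_k$ be the arm in use on the third interval. It is chosen knowing only $l_j(a_j)$ for $j<k$.
On the first two intervals together, a fixed arm earns $1$. The agent earns at most $1$ there, and
earns $0$ if $(a_{k-1},a_k)=(2,1)$. Hence $2R_1+2$ is at least the regret of $(a_k)$ in the bandit
problem with losses $l$ and unit switching costs. For $T\ge6$, some loss sequence makes that regret at
least $T^{2/3}/(100\log_2T)$ \citep[Theorem~2]{Dekel2014}.
\end{proof}

The second feature is the indexing of rewards. The following is a fixed--cost version of the
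spend--or--save example of \citet{Immorlica2019}.

\begin{proposition}
Suppose that rewards are indexed by the total number of pulls. Then, for costs $(1,2)$ and even $B$,
every algorithm has worst--case regret $R_1\ge B/8$.
\end{proposition}

\begin{proof}
On the first $B/2$ pulls, the arms pay $(0,\frac12)$. Afterwards they pay $(x,0)$, where
$x\in\{0,1\}$. If the agent chooses arm $2$ in $k$ of the first $B/2$ pulls, it earns at most
$k/2+x(B/2-k)$. Its regret is at least $B/4-\E k/2$ for $x=0$, and at least $\E k/2$ for $x=1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We studied budget--limited bandits whose reward densities are arbitrary functions of the budget spent,
fixed in advance. For known costs, known $S$ and $B\ge6400\,SC$, the minimax expected regret is
$\sqrt{SBC}$ up to logarithms. With $S=1$, this says that arbitrary change is essentially no harder
than stationarity, whatever the arithmetic of the costs. We also showed that, under (A1), the passage
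from $\sqrt T$ to $T^{2/3}$ policy regret is governed by the irreversibility $H$ of the environment,
through the factor $H^{1/4}$.

Several questions remain. We do not know whether the logarithmic factors are necessary. For $H<K$,
Theorem~\ref{thm:rebar} has a factor $K^{1/4}$ that comes from the agent's own memory, and we have no
matching lower bound for it, nor for the dependence on $K$ in Corollary~\ref{cor:costs}. Finally, our
algorithms are tuned to $S$, or to $D$ and $H$. Adapting to these parameters, while keeping
logarithmic regret on stationary instances, is left to future work.

\end{document}
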